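# PANDA under Heavy-Tailed Outages: Sharp Thresholds for Convergence and Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dual method PANDA over a network whose outages have tail index $\alpha<1$, and hence infinite mean length. On quadratic problems, PANDA with a small constant step-size converges almost surely if $\alpha>1/2$. If $\alpha<1/2$ and the mixing matrices are positive semi-definite, it diverges on every smooth strongly convex problem. Above the threshold, outages can save communication. With the best step-size, the worst-case number of exchanges per digit of accuracy on quadratic problems of condition number $\kappa$ is $\kappa^{e_\alpha+o(1)}$, where $e_\alpha=\alpha$ for $\alpha\ge2/3$ and $e_\alpha=\alpha^2/(4\alpha-2)$ otherwise. Without outages, order $\kappa$ exchanges are necessary.

## I. Introduction

Mobile agents may stay out of contact for a long time. Measured inter-contact times in human mobility traces follow, over a wide range, power laws with tail index below one [5]. Methods intended for sensor and vehicle networks should therefore be understood when the time between exchanges has no bound, and even no mean.

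We consider $n$ agents that solve

$$\min_{\bar x\in\mathbb R^p}\ \sum_{i=1}^n f_i(\bar x),\tag{1}$$

where agent $i$ knows only $f_i$. For this problem Maros and Jaldén proposed PANDA [1], [2], a dual ascent method that estimates the average primal variable by dynamic consensus [4]. Their step-size is inversely proportional to $B^2$, where every $B$ consecutive graphs are assumed to mix. Their guarantee in [1] is $\mathcal O(\kappa^{3/2})$ iterations per digit.

A finite $B$ is also assumed for DIGing [3] and accelerated gradient tracking [7], while the optimal $\mathcal O(\sqrt\kappa)$ methods of [6] require mixing in every round. Results for random networks use independent graphs [8], or delays of finite mean together with diminishing step-sizes [9]. ProxSkip [10] saves communication by skipping exchanges for geometric times whose mean is tuned to $\kappa$. To our knowledge, no constant step-size tracking method has been analyzed under outages of infinite mean.

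In this paper we ask how heavy the outages can be before PANDA fails, and whether they only do harm. The question is particular to PANDA because its dual variable keeps moving in a straight line while the network is down. An outage is thus a long gradient step, whose length the network chooses.

Random steps are known to accelerate gradient descent on quadratic [11] and separable [12] functions, and to create heavy-tailed iterates [13], [14]. We borrow from [11], [12] the idea of judging a random step by its expected logarithmic contraction. Those analyses treat each curvature direction separately. In PANDA the mixing matrices couple the directions, and we show that this coupling creates a second threshold, at $\alpha=2/3$.

Section II describes the model and the intuition. Section III states the results, and Section IV reduces them to four relations, which are proved in the Appendix. Section V gives numerical values and Section VI concludes.

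## II. Algorithm and outage intuition

Let $f(x)=\sum_i f_i(x_i)$ and $\mathcal Y=\{y\in\mathbb R^{np}:\sum_i y_i=0\}$. We write $W$ for $W\otimes I_p$. Starting from $x(0)=z(0)=0$ and $y(0)\in\mathcal Y$, PANDA performs

$$\begin{aligned}x(k+1)&=\arg\min_x\ f(x)-y(k)^Tx,\\ z(k+1)&=W(k)z(k)+x(k+1)-x(k),\\ y(k+1)&=y(k)-c\,(x(k+1)-z(k+1)).\end{aligned}\tag{2}$$

**Assumption 1 (Outages).** There are contact times $1=k_0<k_1<\cdots$, with gaps $T_j=k_{j+1}-k_j$, such that:

- (P1) $W(k)=I$ unless $k$ is a contact time.
- (P2) $W_j\triangleq W(k_j)$ is doubly stochastic and $\|W_j-\frac1n\mathbf 1\mathbf 1^T\|\le\delta<1$.
- (P3) Each $T_j$ is independent of $T_0,\dots,T_{j-1},W_0,\dots,W_j$. Its law is that of a variable $T$ with $\mathbb P(T=m)\sim\nu m^{-1-\alpha}$ as $m\to\infty$, where $\nu>0$ and $0<\alpha<1$.

**Assumption 2 (Strong convexity and smoothness).** Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. We put $\kappa=L/\mu$, the reciprocal of the convention in [1].

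Let $y^\star$ minimize the conjugate $f^*$ over $\mathcal Y$, and let $F(u)=f^*(y^\star+u)$ for $u\in\mathcal Y$. Dividing $f$, $y$ and $c$ by $\mu$, we take $\mu=1$ in the discussion below and in all proofs. Then $F$ is $1$-smooth and $h$-strongly convex, with $h\triangleq1/\kappa$.

The direction $D(k)=x(k)-z(k)$ satisfies

$$D(k+1)=W(k)D(k)+(I-W(k))x(k).$$

It therefore lies in $\mathcal Y$ and is constant during an outage. Put $u_j=y(k_j)-y^\star$, $d_j=D(k_j+1)$ and $t_j=cT_j$. Since $x(k_{j+1})=\nabla f^*(y(k_{j+1})+cd_j)$, we obtain

$$u_{j+1}=u_j-t_jd_j,\qquad d_{j+1}=W_{j+1}d_j+(I-W_{j+1})\nabla F(u_{j+1}+cd_j),\tag{3}$$

with $u_0=y(0)-y^\star$ and $d_0=(I-W_0)\nabla F(u_0)$.

If $d_j$ were the exact gradient of a quadratic, a mode of curvature $g$ would be multiplied by $1-gt_j$. The $\beta$-th moment of this factor is governed by

$$\mathcal I(\beta)\triangleq\int_0^\infty\frac{|1-x|^\beta-1}{x^{1+\alpha}}\,dx=\Gamma(1+\beta)\left[\frac{\Gamma(-\alpha)}{\Gamma(1+\beta-\alpha)}+\frac{\Gamma(\alpha-\beta)}{\Gamma(1+\alpha)}\right],\tag{4}$$

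for $-1<\beta<\alpha$. The formula follows by splitting the integral at $1$ into two beta integrals. The function $\mathcal I$ is strictly convex and vanishes at $0$ and at $2\alpha-1$. Hence:

- if $\alpha<1/2$, then $\mathcal I'(0)>0$;
- if $\alpha>1/2$, then $\mathcal I<0$ on $(0,2\alpha-1)$ and $\mathcal I>0$ on $(2\alpha-1,\alpha)$.

The following heuristic, which the proofs do not use, explains the second threshold. A *soft* mode of curvature $h$ contracts at rate $(ch)^\alpha$ per contact. Every $c^{-\alpha}$ contacts, the tracking error leaks a fraction $ch^2$ of it into a *stiff* mode of curvature $1$. The stiff mode is amplified by a factor $G$ with probability about $G^{-(2\alpha-1)}$, and it leaks a fraction $c$ of its peak back. Round trips with a net gain thus occur at rate $c^\alpha(ch)^{4\alpha-2}$. For fixed $c$ and small $h$, they outweigh the contraction when $\alpha<2/3$.

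## III. Convergence rate

We measure progress per contact by

$$\Lambda\triangleq\limsup_{j\to\infty}\frac1j\log\|y(k_j)-y^\star\|.$$

Between contacts $y(k)$ moves along a segment, and $x(k+1)=\nabla f^*(y(k))$. So $\Lambda<0$ implies that all primal and dual iterates converge, and the number of exchanges per digit is asymptotically proportional to $1/|\Lambda|$. Assumptions 1 and 2 hold throughout. Constants may depend on $\delta$ and on the law of $T$, but never on $n$ or $p$.

**Theorem 1 (PANDA diverges below one half).** *Let $\alpha<1/2$, let the $W_j$ be symmetric positive semi-definite, and let $y(0)\ne y^\star$. There is $c_0=c_0(\kappa)>0$ such that $\Lambda>0$ almost surely for every $c\in(0,c_0\mu]$.*

For $\alpha>1/2$ define

$$s_\alpha\triangleq\max\left\{0,\frac{2-3\alpha}{4\alpha-2}\right\},\qquad e_\alpha\triangleq\alpha(1+s_\alpha)=\begin{cases}\alpha^2/(4\alpha-2)&\text{if }\alpha<2/3,\\ \alpha&\text{if }\alpha\ge2/3.\end{cases}$$

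**Theorem 2 (PANDA converges above one half).** *Let $\alpha>1/2$.*

*(i) Let the $f_i$ be quadratic and let $s>s_\alpha$. If $\alpha>2/3$ or $\delta=0$, then $s=0$ is also allowed. There are $c_0,\gamma>0$, independent of $\kappa$, such that almost surely*

$$\Lambda\le-\gamma\,(c/L)^\alpha\qquad\text{for each }c\in(0,\,c_0\mu\kappa^{-s}].$$

*(ii) For general $f_i$, we have $\Lambda<0$ almost surely for each sufficiently small $c$, provided that*

$$\alpha>\alpha_\kappa\triangleq\frac{\pi}{2\pi-2\arcsin\frac{\kappa-1}{\kappa+1}}.$$

Note that $\alpha_\kappa<1$ for every $\kappa$, and that $\alpha_\kappa\to1/2$ as $\kappa\to1$.

**Theorem 3 (The exponents are sharp).** *Let $\alpha>1/2$, $\delta>0$ and $\epsilon>0$, and let $\kappa$ be large enough. For every $c>0$ there are a quadratic problem with $n=6$ and $p=1$, an initial point, and i.i.d. mixing matrices independent of the outages, such that almost surely*

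$$\Lambda\ge-\kappa^{-e_\alpha+\epsilon}.$$

*If moreover $\alpha<2/3$ and $c\ge\mu\kappa^{-s_\alpha+\epsilon}$, then $\Lambda>0$ almost surely.*

Theorems 2(i) and 3 show that, for every $\delta\in(0,1)$, optimally tuned PANDA needs $\kappa^{e_\alpha+o(1)}$ exchanges per digit in the worst case over quadratic problems and networks. The exponent is smallest at $\alpha=2/3$. It is below one exactly when $\alpha>2-\sqrt2$.

For comparison, suppose that there are no outages and that averaging is exact. A mode of curvature $g$ then obeys $u_{j+2}=u_{j+1}-cg\,u_j$. Stability at $g=1/\mu$ forces $c<\mu$. For $\kappa\ge4$, the mode $g=1/L$ then has a characteristic root above $1-2/\kappa$. Hence order $\kappa$ exchanges per digit are necessary, whatever the step-size.

Outages with $\alpha>2/3$ reduce this to $\mathcal O(\kappa^\alpha)$, with no change to the algorithm and no knowledge of $L$. The saving concerns exchanges rather than elapsed iterations, and it does not reach the $\sqrt\kappa$ of methods with tuned momentum [6].

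## IV. Proof structure

We need two tools. The first replaces expectations over $T$ by integrals such as (4).

**Lemma 1.** *Let $\psi$ be continuous almost everywhere on $(0,\infty)$, with $|\psi(x)|\le C\min\{x,x^\theta\}(1+|1-x|^{-7/8})$ for some $0\le\theta<\alpha$. As $\sigma\downarrow0$,*

$$\sigma^{-\alpha}\,\mathbb E\big[\psi(\sigma T);\ |1-\sigma T|\ge2\sigma\big]\to\nu\int_0^\infty\psi(x)\,x^{-1-\alpha}dx.$$

*The excluded event has probability $\mathcal O(\sigma^{1+\alpha})$, so the restriction can be dropped when $\psi$ is bounded near $1$.*

*Proof.* Write the left side as the integral of a function that is constant on each interval $((m-1)\sigma,m\sigma]$. Then apply (P3) and dominated convergence. ∎

The second tool rules out cancellation between different routes through the modes. It is a negative-moment form of Mahler's coefficient inequality [15]. Bounding Lyapunov exponents from below by averaging over phases goes back to Herman [16].

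**Lemma 2.** *Let $\zeta_1,\dots,\zeta_j$ be independent and uniform on the unit circle. Let $P$ be a complex polynomial that is affine in each of them, and let $a\neq0$ be any coefficient of $P$. For $0<\theta\le1/2$ and an absolute constant $C$,*

$$\mathbb E|P|^{-\theta}\le(1+C\theta^2)^j|a|^{-\theta}.$$

*Proof.* For $0\le r\le1$, Parseval's identity gives

$$\mathbb E|1+r\zeta|^{-\theta}=\sum_{m\ge0}\binom{-\theta/2}{m}^2r^{2m}\le1+C\theta^2,$$

because $|\binom{-\theta/2}{m}|\le\frac{\theta}{2m}(em)^{\theta/2}$ for $m\ge1$. Thus $\mathbb E|b+b'\zeta|^{-\theta}\le(1+C\theta^2)\max\{|b|,|b'|\}^{-\theta}$. Apply this to one variable at a time, keeping the part that contains $a$. ∎

The Appendix establishes the following relations.

- **(A1)** Under the hypotheses of Theorem 1 and for small $c$, there is $\theta>0$ such that $\mathbb E\max\{\|u_j\|,c\|d_j\|\}^{-\theta}$ decays geometrically.

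- **(A2)** Let the $f_i$ be quadratic. Take $0<\beta<2\alpha-1$ and $\max\{\beta,\alpha/2\}<\theta<\alpha$, with $r\triangleq\frac{\alpha}{2\beta}-1\ne0$. There are $c_1,\gamma>0$, independent of $\kappa$, such that $c^{2-\alpha/\theta}\kappa^{\max\{r,0\}}\le c_1$ implies
$$\mathbb E\|u_j\|^\beta=\mathcal O\big((1-\gamma(ch)^\alpha)^j\big).$$

- **(A3)** For general $f_i$, $\alpha>\alpha_\kappa$ and small $c$, there is $\beta>0$ such that $\mathbb E\|u_j\|^\beta$ decays geometrically.

- **(A4)** Let $\alpha>1/2$, $0<\delta\le1/4$ and $2\alpha-1<\beta<\alpha$. There is a six-agent example, with dual curvatures $h$ and $1$, for which almost surely
$$\Lambda\ge\log\delta+\tfrac12\mathbb P(T\ge2)\log(1+c).\tag{5}$$
Moreover, there are $c_2,\gamma,C>0$, independent of $\kappa$, such that for $c\le c_2$ almost surely
$$\Lambda\ge\frac{\gamma\,c^\alpha(ch)^{2\beta}}{\log(1/ch)}-C(ch)^\alpha\log(1/ch).\tag{6}$$

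**Proof of Theorem 1.** By (A1), Markov's inequality and the Borel–Cantelli lemma, $\max\{\|u_j\|,c\|d_j\|\}$ grows exponentially almost surely. Since $c\|d_j\|\le\|u_j\|+\|u_{j+1}\|$, this gives $\Lambda>0$. ∎

**Proof of Theorem 2.** The same argument turns (A2) and (A3) into almost sure bounds, which proves (ii). For (i) it remains to choose the parameters.

If $\alpha>2/3$, take $\beta\in(\alpha/2,2\alpha-1)$, so that $r<0$. If $\alpha\le2/3$, then $r>0$, and $r/(2-\alpha/\theta)\to s_\alpha$ as $\beta\uparrow2\alpha-1$ and $\theta\uparrow\alpha$. So we can make this ratio at most $s$.

If $\delta=0$, then (3) decouples along the eigenvectors of $\nabla^2F$. A mode of curvature $g$ is the case $\kappa=1$ with step-size $cg\le c$, to which (A2) applies. ∎

**Proof of Theorem 3.** We may decrease $\delta$ to at most $1/4$, and assume $\epsilon<s_\alpha$ when $\alpha<2/3$. If $\alpha<2/3$, then $(4\alpha-2)(1+s_\alpha)=\alpha$, so we can choose $\beta$ in (A4) with $2\beta(1+s_\alpha-\epsilon)<\alpha$. Otherwise choose any admissible $\beta$.

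First let $c\le c_2$.

- If $\alpha\ge2/3$, then (6) gives $\Lambda\ge-C\kappa^{-\alpha}\log\kappa$.
- If $\alpha<2/3$ and $c<\kappa^{-s_\alpha+\epsilon}$, then (6) gives $\Lambda\ge-C\kappa^{-e_\alpha+\alpha\epsilon}\log\kappa$.
- If $\alpha<2/3$ and $c\ge\kappa^{-s_\alpha+\epsilon}$, then $(ch)^{2\beta}h^{-\alpha}$ is at least a positive power of $\kappa$. The first term of (6) dominates, and $\Lambda>0$.

By (5), $\Lambda>0$ whenever $c$ exceeds some constant $c_3$. For $c_2<c\le c_3$, replace the curvature $1$ in the example by $c_2/c$. The recursion for $(u,cd)$ depends only on the products of $c$ with the curvatures. This is therefore the case $c=c_2$, with $\kappa$ changed by a bounded factor. ∎

## V. Numerical illustration

The table evaluates the formulas of Section III; it does not report simulations. Powers of $\kappa$ are given up to a factor $\kappa^{o(1)}$, in the worst case over quadratic problems and networks with $\delta>0$.

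| Tail index $\alpha$ | Largest safe $c/\mu$ | Exchanges per digit |
|---|---|---|
| $0.55$ | $\kappa^{-1.75}$ | $\kappa^{1.51}$ |
| $2-\sqrt2\approx0.586$ | $\kappa^{-0.71}$ | $\kappa$ |
| $0.6$ | $\kappa^{-0.5}$ | $\kappa^{0.9}$ |
| $2/3$ | $1$ | $\kappa^{2/3}$ |
| $0.9$ | $1$ | $\kappa^{0.9}$ |

For general objectives, $\alpha_\kappa$ is approximately $0.56$, $0.72$ and $0.89$ at $\kappa=2$, $10$ and $100$.

## VI. Conclusions and further work

PANDA tolerates outages of infinite mean, and on quadratic problems the threshold is the tail index $1/2$. Outages with $\alpha>2-\sqrt2$ lower its worst-case communication cost. Imperfect mixing limits this gain to the exponent $2/3$, whereas exact averaging allows every exponent above $1/2$.

We have not treated the critical index $\alpha=1/2$, or outages that affect links independently. We do not claim that $\alpha_\kappa$ is sharp. The example in Theorem 3 uses nonsymmetric weights, as [1] permits, and we do not know whether one fixed symmetric matrix is equally bad.

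## Appendix

We drop the index $j$ and mark the next state by $+$. One-step expectations are conditional on the past up to and including $W_j$. The positive constants $C$ and $\gamma$ may change from line to line.

### Proof of (A1)

Let $M=\max\{\|u\|,c\|d\|\}$, $\sigma=c\|d\|/M$, $\delta'=(1+\delta)/2$ and $\eta=(1-\delta)h/5$. For small $c$, (3) gives

$$\|u^+\|\ge\big|\|u\|-cT\|d\|\big|,\qquad \sigma^+\le\frac{\delta'\sigma M}{M^+}+2c,\qquad\|d^+\|\ge5\eta\|u^+\|-2\|d\|.\tag{7}$$

On $\mathcal Y$ we also have

$$(I-W)^{-1}d^+=(I-W)^{-1}Wd+\nabla F(u^++cd).$$

Take the inner product with $d$. Since $(I-W)^{-1}W\succeq0$ and $F$ is strongly convex, we get $ch\|d\|\le\|d^+\|/(1-\delta)+\|u^+\|$. Hence, for small $c$,

$$M^+\ge c^2\sigma M.\tag{8}$$

In particular $M$ never vanishes, because $u^+=u$ when $\sigma=0$. Define

$$\Psi=M^{-\theta}\Big(1+\min\{\sigma/\sigma_0,1\}^{3/4}+c^{2/3}\,\mathbb 1\{\sigma<\eta c\}\Big),\qquad\theta=\frac{\theta_0}{\log(1/c)}.$$

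We choose $\sigma_0$, then $\theta_0\le1$, and then $c$ sufficiently small. We will show that

$$M^\theta(\mathbb E\Psi^+-\Psi)\le-c^{2/3}/2.\tag{9}$$

Since $1\le M^\theta\Psi\le3$, this proves (A1).

*Case $\sigma\ge\sigma_0$.* By (8), $M^+\ge c^3M$. With probability $p_0=\mathbb P(T\ge5/\sigma_0)>0$, (7) gives $M^+\ge4\sigma M/\sigma_0$ and hence $\sigma^+\le\sigma_0/2$. Therefore

$$M^\theta\,\mathbb E\Psi^+\le e^{3\theta_0}\big(2+c^{2/3}-0.4p_0\big)\le2-0.2p_0.$$

As $M^\theta\Psi=2$, (9) follows.

*Case $\sigma<\sigma_0$.* Now $M=\|u\|$. Put $Q=|1-\sigma T|$. The event $Q<2\sigma$ has probability at most $C\sigma^{1+\alpha}$. On this event (8) gives $M^\theta\Psi^+\le C\sigma^{-\alpha}$, so it contributes at most $C\sigma$.

Let $\mathbb E'$ denote expectation restricted to the complementary event. For $\theta\le1/8$,

$$Q^{-\theta}\le1-\theta\log Q+\theta^2(\log Q)^2\max\{1,Q^{-1/8}\}.$$

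Lemma 1 and $\mathcal I'(0)>0$ thus give, for small $\sigma_0$ and $\theta$,

$$\mathbb E'Q^{-\theta}\le1-\gamma\theta\sigma^\alpha,\qquad\mathbb E'Q^{-\theta-3/4}\le1+C\sigma^\alpha.$$

By (7), $M^+\ge QM$ and $\sigma^+\le\delta'\sigma/Q+2c$. Choose $\sigma_0$ so that $C\sigma_0+(\delta')^{3/4}(1+C\sigma_0^\alpha)\le1$. Subadditivity of $x^{3/4}$ then yields

$$M^\theta\,\mathbb E\Psi^+\le1+\Big(\frac\sigma{\sigma_0}\Big)^{3/4}-\gamma\theta\sigma^\alpha+\Big(\frac{2c}{\sigma_0}\Big)^{3/4}+c^{2/3}\,\mathbb E'\big[Q^{-\theta};\sigma^+<\eta c\big].$$

If $\sigma\ge\eta c$, then $\gamma\theta\sigma^\alpha\ge3c^{2/3}$ for small $c$, and (9) follows.

If $\sigma<\eta c$ and $\sigma T\le1/2$, then $\|d\|\le2\eta\|u^+\|$. So (7) gives $\|d^+\|\ge\eta\|u^+\|$, that is, $\sigma^+\ge\eta c$. For $\sigma<\eta c$ the last expectation is therefore at most $\mathbb E'[Q^{-\theta};\sigma T>1/2]\le C\sigma^\alpha\le1/4$. Since $M^\theta\Psi$ then contains the term $c^{2/3}$, (9) follows again. ∎

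### Proof of (A2)

Here $\nabla F(u)=Au$, with $A$ symmetric and $hI\preceq A\preceq I$. The tracking error $\varepsilon=d-Au$ satisfies

$$u^+=(I-tA)u-t\varepsilon,\qquad\varepsilon^+=W\varepsilon+\big(tW+c(I-W)\big)Ad.$$

*Spectral bands.* Let $m(x)=\max\{|1-x|,|1-(1+\eta)x|\}$. Since $\mathcal I(\beta)<0$, we can fix $\eta\in(0,1]$ such that $\int_0^\infty(m^\beta-1)x^{-1-\alpha}dx<0$. Note that $m\ge\eta/3$.

For the indices $b\ge0$ with $h_b\triangleq h(1+\eta)^b\le1$, let $u_b$ be the spectral component of $u$ in $[h_b,(1+\eta)h_b)$. Put $q=\beta/\theta$, $\rho_b=(ch_b)^\alpha$ and $\xi_b=m(th_b)^\theta$. For small $c$, Lemma 1 gives

$$\xi_b\ge\gamma,\qquad\mathbb E\xi_b^q\le1-\gamma\rho_b,\qquad\mathbb E|\xi_b-1|\le C\rho_b.\tag{10}$$

Since $c\le t$ and $x^\theta$ is subadditive,

$$\begin{aligned}\|u_b^+\|^\theta&\le\xi_b\|u_b\|^\theta+t^\theta\|\varepsilon\|^\theta,\\ \|\varepsilon^+\|^\theta&\le(\delta^\theta+3t^\theta)\|\varepsilon\|^\theta+12\,t^\theta\sum_a(h_a^2\|u_a\|)^\theta.\end{aligned}\tag{11}$$

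*The Lyapunov function.* Let $w_b=h_b^{-r}$ and $\rho_{ab}=\max\{\rho_a,\rho_b\}$. For a constant $K$ chosen below, define

$$X_b=(w_b\|u_b\|)^\theta,\qquad Y_b=K(cw_b\|\varepsilon\|)^\theta,\qquad Z_{ab}=\frac{(c^2w_bh_a^2\|u_a\|)^\theta}{\rho_{ab}},$$

$$R_b=X_b+Y_b+\sum_aZ_{ab},\qquad V=\sum_bR_b^q.$$

The term $Z_{ab}$ represents the leak from band $a$ to band $b$, accumulated over the relaxation time of the faster of the two. Including it lets us add many small leaks before taking the power $q$. The zero state is fixed, and at any other state every $R_b$ is positive.

Because $2\theta>\alpha$, we have $\sum_a(ch_a)^{2\theta}/\rho_{ab}\le\sum_a(ch_a)^{2\theta-\alpha}\le C$. Hence (11) gives $R_b^+\le\tilde R_b+\Delta_b$, where $\tilde R_b=R_b+(\xi_b-1)X_b$ and

$$\Delta_b=-(1-\delta^\theta)Y_b+T^\theta\Big(3c^\theta+\frac CK\Big)Y_b+\sum_a\big(|\xi_a-1|+12KT^\theta\rho_{ab}\big)Z_{ab}.$$

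By concavity,

$$(R_b^+)^q\le\tilde R_b^q+qR_b^{q-1}\omega\Delta_b,\qquad\omega\triangleq(\tilde R_b/R_b)^{q-1}.$$

By (10), $\omega\le C$. Also $\omega\ge1/2$ whenever $\xi_b\le2$, so $\mathbb E\omega\ge1/4$ for small $c$. Since $\mathbb ET^\theta<\infty$, choosing $K$ large and then $c$ small gives

$$\mathbb E[\omega\Delta_b]\le-\tfrac18(1-\delta^\theta)Y_b+C\sum_a\rho_{ab}Z_{ab}.$$

By (10), the function $v\mapsto\mathbb E(1+v(\xi_b-1))^q$ is $C\rho_b$-Lipschitz on $[0,1]$, and it is at most $1-\gamma\rho_b$ at $v=1$. Taking $v=X_b/R_b$ gives

$$\mathbb E\tilde R_b^q\le(1-\gamma\rho_b)R_b^q+C\rho_bR_b^{q-1}\Big(Y_b+\sum_aZ_{ab}\Big).$$

For small $c$, the $Y_b$ terms in these two bounds have a nonpositive sum. Using $R_b^{q-1}Z_{ab}\le Z_{ab}^q$, we conclude that

$$\mathbb E(R_b^+)^q\le(1-\gamma\rho_b)R_b^q+C\sum_a\rho_{ab}Z_{ab}^q.\tag{12}$$

*Summing the leaks.* Let $\bar h$ and $\underline h$ be the larger and the smaller of $h_a$ and $h_b$. Using $\alpha-2\beta=2r\beta$, we find in both cases that

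$$\rho_{ab}Z_{ab}^q=(c\bar h)^{\beta(2-\alpha/\theta)}\,(\bar h/\underline h)^{r\beta}\,\rho_aX_a^q.$$

As $r\ne0$, summing the geometric series over $b$ gives

$$\sum_b\rho_{ab}Z_{ab}^q\le C\big(c^{2-\alpha/\theta}\kappa^{\max\{r,0\}}\big)^\beta\rho_aR_a^q.$$

If $c_1$ is small enough, the sum of (12) over $b$ therefore yields

$$\mathbb EV^+\le V-\frac\gamma2\sum_b\rho_bR_b^q\le\Big(1-\frac\gamma2(ch)^\alpha\Big)V.$$

Finally, $V\ge\sum_b(w_b\|u_b\|)^\beta$ dominates a positive multiple of $\|u\|^\beta$. ∎

### Proof of (A3)

If $\kappa=1$ the problem is quadratic and (A2) applies. So let $\kappa>1$ and $\phi=\arcsin\frac{\kappa-1}{\kappa+1}$. The standard inequality

$$u^T\nabla F(u)\ge\frac{\|\nabla F(u)\|^2+h\|u\|^2}{1+h}$$

[17, Theorem 2.1.12] shows that the angle between $u$ and $\nabla F(u)$ is at most $\phi$. Hence

$$\|u-t\nabla F(u)\|\le|1-tge^{\mathrm i\phi}|\,\|u\|,$$

where $g=\|\nabla F(u)\|/\|u\|\in[h,1]$ is independent of $t$. We put $g=1$ if $u=0$.

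The Mellin integral $\int_0^\infty\log(1+zx)x^{-1-\alpha}dx=\pi z^\alpha/(\alpha\sin\pi\alpha)$, valid for $|\arg z|<\pi$, gives

$$\int_0^\infty\frac{\log|1-xe^{\mathrm i\phi}|}{x^{1+\alpha}}\,dx=\frac{\pi\cos(\alpha(\pi-\phi))}{\alpha\sin\pi\alpha}.$$

This is negative when $\alpha>\alpha_\kappa$. So $\int_0^\infty(|1-xe^{\mathrm i\phi}|^\beta-1)x^{-1-\alpha}dx<0$ for some $\beta\in(0,\alpha/2)$.

Fix $\theta\in(\alpha/2,\alpha)$. We repeat the proof of (A2) with a single band, $h_b=w_b=1$, and $\xi_b=|1-tge^{\mathrm i\phi}|^\theta$. Relations (10) hold with constants depending on $\kappa$. For $\varepsilon=d-\nabla F(u)$, (3) gives $\|\varepsilon^+\|\le\delta\|\varepsilon\|+3t(\|u\|+\|\varepsilon\|)$, so (11) holds too. We obtain (12), whose last term is at most $Cc^{\beta(2-\alpha/\theta)}\rho_bR_b^q$. It is absorbed for small $c$. ∎

### Proof of (A4)

*The example.* Let $f_i(x)=\kappa x^2/2$ for $i=1,2,3$ and $f_i(x)=x^2/2$ for $i=4,5,6$. Then $y^\star=0$. Take $y(0)=(1,-1,0,0,0,0)^T$ and

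$$W_j=\frac16\mathbf 1\mathbf 1^T+\delta\begin{pmatrix}0&O_j\\O_j&0\end{pmatrix},\qquad (O_j)_{lm}=\frac23\cos\Big(\frac{2\pi(l-m)}3+\phi_j\Big),\quad l,m\in\{1,2,3\},$$

where the $\phi_j$ are independent and uniform on $[0,2\pi)$. For $\delta\le1/4$ these matrices are nonnegative and satisfy (P2).

The vectors that sum to zero within each group of three form an invariant subspace for (3). The discrete Fourier transform identifies it with $\mathbb C^2$. The first coordinate is a soft mode of curvature $h$, and the second is a stiff mode of curvature $1$. The matrix $W_j$ swaps the two modes and multiplies by $\delta\zeta_j$, where $\zeta_j=e^{\mathrm i\phi_j}$.

One step of (3) thus sends a state $(u,d)$ in a mode of curvature $g$ to the sum of two terms:

$$\begin{aligned}&\textit{stay:}&&\big(u-td,\ g(u-(t-c)d)\big)\ \text{ in the same mode},\\&\textit{leak:}&&\zeta\cdot(0,\ \delta\ell)\ \text{ in the other mode},\qquad\ell\triangleq d-gu+g(t-c)d.\end{aligned}$$

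Given the outages, each coordinate of $u_j$ is a polynomial that is affine in each phase. Each of its coefficients is obtained by following one *path*, that is, one sequence of choices between staying and leaking.

Choose a path as any function of the entire outage sequence, and let $a_j$ be its $u$-value at time $j$. Condition on the outages and fix $\epsilon>0$. By Lemma 2 with a small $\theta$, the events $\|u_j\|<e^{-\epsilon j}|a_j|$ have summable probabilities. So almost surely

$$\Lambda\ge\limsup_{j\to\infty}\frac1j\log|a_j|.\tag{13}$$

All our paths start with the coefficient of $\zeta_0$, which is a nonzero multiple of $(0,1)$ in the stiff mode. Below we describe states up to a scalar factor of modulus one.

From $(0,1)$, a leak has $\ell=1+g(t-c)\ge1$. Apply the argument for (13) to the path that leaks at every step before time $j$ except the last. Half of its steps are taken in the stiff mode, so the law of large numbers gives (5). We now construct the path for (6).

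*Soft runs.* Call a step *ordinary* if $th\le1/8$, and *long* otherwise. Suppose that a soft state has $u>0$ and $0\le d\le2hu$. Staying through an ordinary step preserves these conditions and gives

$$e^{-4th}u\le u^+\le u,\qquad d^+=hu^++chd.$$

Call a soft state *ready* if $u>0$ and $(h+ch^2)u\le d\le2hu$. The last display shows the following.

- A ready state remains ready when it stays through an ordinary step.
- From $(0,-1)$, staying gives $(t,h(t-c))$, whose $u$-value is at least $c$. After two more ordinary steps the state is ready.
- A leak from a ready state has $\ell\ge ch^2u$, whatever the step.

*Stiff runs.* For small $\eta>0$, put $m(t)=|1-t|-4c/\eta^2$ if $t\le1/\eta$ and $|1-t|\ge\eta$, and put $m(t)=0$ otherwise. Since $\mathcal I(\beta)>0$ and $c=o(c^\alpha)$, Lemma 1 lets us fix $\eta$ so that, for small $c$,

$$\mathbb E\,m(t)^\beta\ge1+\gamma c^\alpha.$$

For small $c$ the nonzero values of $m$ lie in $[\eta/2,1/\eta]$.

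Let $G=e/(\delta ch)^2$. A *burst* is a step with $t\in[2,3]$, followed by steps up to the first time that the product of their values $m(t)$ reaches $G$.

Start a burst from the stiff state $(0,-1)$. After its first step, $u\ge2$ and $|d/u-1|\le4c/\eta$. Staying through a step with $m(t)>0$ gives $|u^+|\ge m(t)|u|$ and $d^+=u^++cd$, so the bound on $d/u$ is preserved. The last step has $m(t)>1$, and hence $t>2$. Leaking at that step gives, for small $c$,

$$|\ell|=|(1+t-c)d-u|\ge(t-1)|u|\ge m(t)|u|\ge G.$$

To bound the probability of a burst we use Cramér's change of measure. Let $\tau$ be the first time that a product of independent copies of $m(t)$ reaches $G$. Let $\tilde{\mathbb P}$ tilt each step by $m^\beta/\mathbb Em^\beta$. By Jensen's inequality,

$$\tilde{\mathbb E}\log m\ge\beta^{-1}\log\mathbb Em^\beta\ge\gamma c^\alpha.$$

The product never exceeds $G/\eta$ up to time $\tau$. Wald's identity and Markov's inequality therefore give $\tilde{\mathbb P}(\tau\le N)\ge1/2$ for $N=\lceil Cc^{-\alpha}\log G\rceil$. Undoing the tilt,

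$$\mathbb P(\tau\le N)\ge\tfrac12(\eta/G)^\beta.$$

Divide the steps into consecutive windows of length $5+\lceil c^{-\alpha}\rceil+N$. In each window, look for the first $t\in[2,3]$ among the $\lceil c^{-\alpha}\rceil$ steps that follow its first five. Call the window *favorable* if such a step exists and starts a burst that ends within $N$ further steps. Windows are favorable independently, each with probability at least $\gamma G^{-\beta}$.

*The path.* We use four rules.

1. A ready path stays through ordinary steps, except as in rule 3.
2. A ready path leaks at a long step.
3. In a favorable window with no long step, the path leaks at the step preceding the burst, stays through the burst, and leaks at its last step.
4. Initially, after rule 2, and at the end of rule 3, the path leaks until it is in the soft mode with the next three steps ordinary. It stays through those steps and is then ready.

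By rule 4, the path is ready after the first four steps of any window with no long step. So rule 3 can always be carried out. The path is ready infinitely often almost surely.

We compare its $u$-values at ready times. Each use of rule 3 contributes a factor of at least $(\delta ch^2)(\delta G)\,c=e$. Each use of rule 2 contributes at least $(\delta ch^2)\,\delta\,c$. In rule 4, each long step causes at most two further pairs of leaks, and each leak contributes at least $\delta$. The remaining losses are the factors $e^{-4th}$ of the ordinary steps. Finally, each long step excludes at most one window from rule 3.

At a ready time $j$ we therefore have, up to an additive constant independent of $j$,

$$\log|a_j|\ge\#\{\text{favorable windows}\}-C\log(1/ch)\,\#\{\text{long steps}\}-4\sum_{\text{ordinary steps}}th,$$

where only windows and steps completed before time $j$ are counted.

By Lemma 1, $\mathbb P(th>1/8)+\mathbb E[th;\,th\le1/8]\le C(ch)^\alpha$. The window length is at most $Cc^{-\alpha}\log(1/ch)$, and $G^{-\beta}\ge\gamma(ch)^{2\beta}$. The law of large numbers and (13) now give (6). ∎

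## References

[1] M. Maros and J. Jaldén, "PANDA: A dual linearly converging method for distributed optimization over time-varying undirected graphs," arXiv:1803.08328, 2018.

[2] M. Maros and J. Jaldén, "A geometrically converging dual method for distributed optimization over time-varying graphs," arXiv:1810.05760, 2018.

[3] A. Nedić, A. Olshevsky and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, 2017.

[4] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, 2010.

[5] A. Chaintreau, P. Hui, J. Crowcroft, C. Diot, R. Gass and J. Scott, "Impact of human mobility on opportunistic forwarding algorithms," *IEEE Trans. Mobile Comput.*, vol. 6, 2007.

[6] D. Kovalev, E. Gasanov, P. Richtárik and A. Gasnikov, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," arXiv:2106.04469, 2021.

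[7] H. Li and Z. Lin, "Accelerated gradient tracking over time-varying graphs for decentralized optimization," arXiv:2104.02596, 2021.

[8] D. Jakovetić, J. Xavier and J. M. F. Moura, "Convergence rates of distributed Nesterov-like gradient methods on random networks," arXiv:1308.0916, 2013.

[9] A. Redder, A. Ramaswamy and H. Karl, "Distributed gradient-based optimization in the presence of dependent aperiodic communication," arXiv:2201.11343, 2022.

[10] K. Mishchenko, G. Malinovsky, S. Stich and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!," *Proc. ICML*, 2022.

[11] Z. Kalousek, "Steepest descent method with random step lengths," *Found. Comput. Math.*, vol. 17, 2017.

[12] J. M. Altschuler and P. A. Parrilo, "Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule," arXiv:2412.05790, 2024.

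[13] M. Gürbüzbalaban, Y. Hu, U. Şimşekli and L. Zhu, "Cyclic and randomized stepsizes invoke heavier tails in SGD than constant stepsize," arXiv:2302.05516, 2023.

[14] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

[15] K. Mahler, "On some inequalities for polynomials in several variables," *J. London Math. Soc.*, vol. 37, 1962.

[16] M. R. Herman, "Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2," *Comment. Math. Helv.*, vol. 58, 1983.

[17] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Springer, 2004.
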